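# Time Series Clustering by Counting

Claude

*Autonomous unpublished manuscript*

## A short proof of the Hartigan consistency of DBSCAN

# Abstract

DBSCAN can group multivariate time series once each series is recorded as a vector of its values at finitely many times. Waltz (2024) showed that this procedure is Hartigan consistent. That proof imports a uniform bound from empirical process theory and treats measurement error by a second argument. This paper gives a self-contained proof with the same bandwidth, rate and probability bound. Its only probabilistic tools are the generating function of the binomial distribution and Markov's inequality. The same lines cover exact and perturbed data.

# 1. Introduction and Motivation

An economist who follows profits, employment and capital across many firms will often want to sort the firms into groups before fitting a model. DBSCAN (Ester *et al.*, 1996) does so without being told the number of groups. It keeps the observations that have many neighbours and links those that are close together. The result is useful if it reflects the population from which the firms were drawn.

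Waltz (2024) gives such a guarantee for $n$ series with $s$ components, evaluated at $d$ times. The main result (Theorem 5.2.2 and Corollary 5.2.2 there) says that DBSCAN, with a radius of order $(\log n/n)^{1/(2+sd)}$, eventually separates any two disjoint population clusters with probability at least $1-2/n$.

The difficulty is that neighbour counts must be accurate at every location at once. Our approach rests on one observation. If the count is badly wrong at one location, then a count with a slightly different radius is badly wrong throughout a small ball, and an integral over locations detects this.

The paper makes three contributions.

1. We prove the uniform density bound, at its full rate, by applying Markov's inequality to one integral.
2. We deduce Hartigan consistency, without using VC dimension, Talagrand's inequality, a net or a chain of sample points along a path.
3. We absorb errors in the data into the change of radius, so that they need no separate clustering argument.

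Section 2 discusses earlier proofs, and Sections 3 and 4 fix the definitions and the model. The results are stated in Section 5 and discussed in Sections 6 and 7. The proofs are collected at the end.

# 2. Review of relevant literature

## 2.1 Consistency results for density clustering

The notion of consistency is due to Hartigan (1981). The closest earlier proofs take two routes.

Sriperumbudur and Steinwart (2012), Wang *et al.* (2019) and Waltz (2024) view DBSCAN as thresholding a kernel density estimator. They use a uniform bound of the kind proved by Giné and Guillou (2002) and Kim *et al.* (2019). That bound combines the inequality of Talagrand (1996) with an entropy estimate for VC classes. To handle estimated series, Waltz adds an analysis of the symmetric differences of shifted balls.

Chaudhuri *et al.* (2014) study the related robust single linkage algorithm. They use VC inequalities for balls, separator sets between clusters, and chains of sample points along paths. Balakrishnan *et al.* (2013) observe that it suffices to control the balls centred at the sample points and at the points of a net. They keep the separator and chain arguments, link points at four times the counting radius or more, and give a further analysis for bounded noise.

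## 2.2 Origins of the ideas used here

Trapping a ball between a smaller and a larger one is the classical bracketing device. Dasgupta *et al.* (2006: Section 3.6), for example, apply it on a grid. Integrating an exponential moment in place of a union bound is the idea behind the method of mixtures (Robbins, 1970) and PAC-Bayesian bounds (Catoni, 2007). The passage from nested level sets to Hartigan consistency is standard, and versions of it appear in Chaudhuri *et al.* (2014), Wang *et al.* (2019) and Waltz (2024). The contribution here is to combine these ideas so that a single estimate controls bias, sampling error and measurement error together.

# 3. Preliminaries

## 3.1 Notation

Put $q=sd$. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^q$, $B(x,r)$ for a closed ball, $v$ for the volume of the unit ball, and $\|\cdot\|_\infty$ for the supremum norm over $\mathbb R^q$. A component of a set or graph is a connected component.

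## 3.2 Density clustering

For a density $p$ and a real number $\lambda$, let $L(\lambda)=\{x\in\mathbb R^q:p(x)\ge\lambda\}$. The components of the sets $L(\lambda)$, $\lambda>0$, form the cluster tree of $p$.

**Definition 3.2.1.** *(Hartigan, 1981; Chaudhuri et al., 2014.) Given a tree estimated from $D_n=\{x_1,\dots,x_n\}$ and a set $A$, let $A_n$ be the smallest estimated cluster containing $A\cap D_n$. Put $A_n=\emptyset$ if $A\cap D_n=\emptyset$. The estimator is* Hartigan consistent *if $\mathbb P(A_n\cap A_n'=\emptyset)\to1$ whenever $A$ and $A'$ are contained in two different components of some $L(\lambda)$, $\lambda>0$.*

The event $A_n\cap A_n'=\emptyset$ includes the requirement that both sets exist. When clusters are sets of indices, $A\cap D_n$ is read as $\{i:x_i\in A\}$.

## 3.3 Intuition

Suppose that we move the centre of a ball of radius $r$ by at most $\theta r$, and move every data point by at most $\theta r$ as well. The new count lies between the old counts for the radii $(1-2\theta)r$ and $(1+2\theta)r$. These two counts are binomial, and the change of radius alters the volume only by a factor $1+O(\theta)$.

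The freedom to move the centre lets us bound a supremum by an integral. The freedom to move the data takes care of measurement error.

# 4. Setup

Series $i$ is a function $f_i:[0,1]\to[0,1]^s$. Stacking its values at the times $1/d,2/d,\dots,1$ gives a vector $x_i\in[0,1]^q$. We assume that

> $x_1,\dots,x_n$ are i.i.d., $n\ge2$, and their density $p$ is $l$-Lipschitz on $\mathbb R^q$ and vanishes outside $[0,1]^q$.

The mixture model of Waltz (2024) satisfies this, and we do not need its unimodality or detectability conditions. Every point is within distance $1$ of a zero of $p$, so $p\le l$.

The algorithm receives an *input* $\hat x_1,\dots,\hat x_n$ with
$$\max_i\|\hat x_i-x_i\|\le\eta. \tag{1}$$
Here $\eta\ge0$ is deterministic, while the errors may depend on the sample in any way. Waltz's main theorem concerns the case $\eta=0$. Section 5.3 verifies (1) for smoothed noisy series.

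For a radius $\delta>0$, define
$$\theta=\max\left\{\delta,\ \frac{2\eta}{\delta},\ \sqrt{\frac{2^q\log n}{n\delta^q}}\right\}. \tag{2}$$
In Waltz's case, $\eta=0$ and $\delta\asymp(\log n/n)^{1/(2+q)}$, so that $\theta\asymp(\log n/n)^{1/(2+q)}$.

# 5. Results

## 5.1 DBSCAN and density-based clustering

For $r>0$, the normalised neighbour count is
$$\hat p_r(x)=\frac{\#\{i:\|\hat x_i-x\|\le r\}}{nvr^q}.$$
Fix a second radius $\rho\in[\delta/2,\delta]$.

**Definition 5.1.1.** *(DBSCAN.) For $\lambda>0$, put $k(\lambda)=\lambda nv\delta^q$.*

1. *An index $i$ is* core *at level $\lambda$ if $B(\hat x_i,\delta)$ contains at least $k(\lambda)$ input points, that is, if $\hat p_\delta(\hat x_i)\ge\lambda$.*
2. *Join core indices $i,j$ when $\|\hat x_i-\hat x_j\|\le2\rho$. The components of this graph form $\mathcal T(k(\lambda),\delta)$.*

Let $\hat T(\lambda)$ be the set of components of
$$\hat L(\lambda)=\bigcup_{i\text{ core at level }\lambda}B(\hat x_i,\rho).$$
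Two of these closed balls meet exactly when their indices are joined. Hence two core indices belong to the same DBSCAN cluster exactly when their balls lie in the same component of $\hat L(\lambda)$.

The choice $\rho=\delta/2$ gives the $\delta$-connected components in Waltz's algorithm. The choice $\rho=\delta$ gives the union of balls in Waltz's analysis. That paper also uses the symbol $\hat L(\lambda)$ for $\{\hat p_\delta\ge\lambda\}$, which is in general a different set. Remark 5.2.1 covers this reading.

## 5.2 Hartigan consistency of DBSCAN

**Theorem 5.2.1.** *There is a constant $c$, depending only on $q$ and $l$, with the following property. If $\theta<1/2$ and $r\in[\delta/2,\delta]$, then with probability at least $1-1/n$, every input satisfying (1) has*
$$\|\hat p_r-p\|_\infty\le c\,\theta .$$

Put $\varepsilon=(c+l)\theta$.

**Corollary 5.2.1.** *If $\theta<1/2$, there is an event $E$ of probability at least $1-2/n$ on which, for every input satisfying (1) and every $\lambda>0$,*
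$$L(\lambda+\varepsilon)\subset\hat L(\lambda)\subset L(\lambda-\varepsilon).$$

We can now state the main theorem.

**Theorem 5.2.2.** *Let $\lambda>0$, and let $A,A'$ be contained in different components $K,K'$ of $L(\lambda)$. The following hold for both trees, $\hat T$ and $\mathcal T$.*

1. *Suppose that $\theta<1/2$ and that $K,K'$ lie in different components of $L(\lambda-2\varepsilon)$. On $E$, the sets $A\cap D_n$ and $A'\cap D_n$ are contained in different clusters at level $\lambda-\varepsilon$, and $A_n\cap A_n'=\emptyset$.*
2. *If $\theta\to0$ as $n\to\infty$, then for all sufficiently large $n$,*
$$\mathbb P(A_n\cap A_n'=\emptyset)\ge1-\frac2n .$$

*In particular, both trees are Hartigan consistent when $\eta=0$ and $\delta\asymp(\log n/n)^{1/(2+sd)}$.*

The event $E$ does not depend on $\lambda$, $A$ or $A'$, so part 1 holds for all such pairs simultaneously.

Waltz's statement leaves implicit that $\lambda>0$ and that $n$ is large. Both enter its proof through the condition $\lambda-\underline\lambda>2\varepsilon_n$. There $\varepsilon_n\asymp(\log n/n)^{1/(2+sd)}$, and $\underline\lambda$ is the supremum, over paths from $A$ to $A'$, of the minimum of $p$ along the path. The next remark completes the comparison.

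**Remark 5.2.1.** *For non-empty $A,A'$, the separation assumed in part 1 holds whenever $\lambda-\underline\lambda>2\varepsilon$. Also, the assertions about $\hat L$ and $\hat T$ remain true if $\hat L(\lambda)$ is replaced by $\{\hat p_\delta\ge\lambda\}$.*

## 5.3 Introducing noise and estimation

For estimated series, it only remains to find an $\eta$ for which (1) holds. As in Waltz (2024), let each coordinate of $f_i$ be right-continuous, with finitely many jumps, and $l_f$-Lipschitz between jumps. We observe $f_i(j/m_i)+\xi_{ij}$ for $j=1,\dots,m_i$. The coordinates of the errors $\xi_{ij}$ are centred, bounded in absolute value by $\mathcal E$, and independent of each other and of the series.

Let $m=\min_i m_i$, and take $\gamma\le1/d$ with $m\gamma\ge2$. Series $i$ may use any deterministic bandwidth $\gamma_i\le\gamma$ with $m_i\gamma_i\ge m\gamma$. At an evaluation time $t<1$, we estimate $f_i(t)$ by averaging the observations in the window $[t,t+\gamma_i]$, with weights proportional to $1-(j/m_i-t)^2/\gamma_i^2$. This is Waltz's one-sided Nadaraya–Watson estimator. At $t=1$ that window holds only one observation, so we use $[1-\gamma_i,1]$ there. Stacking the estimates gives $\hat x_i$.

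Let $J$ be the event that the restriction of some $f_i$ to one of its windows is discontinuous.

**Theorem 5.3.1.** *With probability at least $1-1/n-\mathbb P(J)$, condition (1) holds with*
$$\eta=\sqrt q\left(l_f\gamma+\mathcal E\sqrt{\frac{12\log(2qn^2)}{m\gamma}}\right).$$
*With this $\eta$, the conclusions of Section 5.2 therefore hold for the smoothed series, under the same conditions on $\theta$, with probability at least $1-3/n-\mathbb P(J)$.*

The term $\mathbb P(J)$ makes explicit Waltz's requirement that $m$ be large enough. It is zero for continuous series. For fixed $n$, it tends to zero with $\gamma$, by right-continuity and the finiteness of the number of jumps, provided that almost surely no series jumps at $t=1$. Such a jump would be seen in only one noisy observation, so averaging could not recover it.

# 6. Practical considerations for the choice of $\delta$ and $m$

By (2), consistency holds as soon as $\delta\to0$, $n\delta^q/\log n\to\infty$ and $\eta/\delta\to0$.

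For noisy series, take $\delta\asymp(\log n/n)^{1/(2+q)}$ and $\gamma\asymp(\log n/m)^{1/3}$, and suppose that $\mathbb P(J)\to0$. Then $\eta$ is of order $(\log n/m)^{1/3}$. DBSCAN is therefore consistent if $m\delta^3/\log n\to\infty$. It keeps the noiseless rate if $m$ is at least of order $\delta^{-6}\log n$.

# 7. Conclusion and Discussion

The consistency of DBSCAN for flattened time series follows from one integrated binomial estimate and an inclusion of level sets. The uniform bound holds for the perturbed estimator itself. This removes the need for Waltz's intermediate results on the mollified density, on overlapping balls and on the mean of the perturbed estimator, and we do not reprove them.

The argument uses the shape of the kernel and the regularity of $p$, so it does not replace the general theorems of Giné and Guillou (2002) or Kim *et al.* (2019). Its constants grow quickly with $q$, and we have not tried to optimise them.

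# Proofs

**Theorem 5.2.1.** Since $\delta/2\le r\le\delta$, definition (2) gives
$$r\le\theta,\qquad \eta\le\theta r,\qquad \log n\le nr^q\theta^2 .$$
In particular $n\theta r\ge nr^q\theta\ge(\log n)/\theta>1$, so $1/n\le\theta r$.

Put $a=nvr^q$ and $Q=[-2,3]^q$. Using the *unperturbed* sample, define
$$N_\pm(u)=\#\{i:\|x_i-u\|\le(1\pm2\theta)r\},$$
$$W(u)=e^{\theta(N_+(u)-ap(u))}+e^{-\theta(N_-(u)-ap(u))}.$$

*The integral of $W$ controls the supremum.* Both $\hat p_r$ and $p$ vanish outside $[-1,2]^q$, so take $x$ in this cube. For every $u\in B(x,1/n)\subset Q$, the triangle inequality gives
$$N_-(u)\le a\,\hat p_r(x)\le N_+(u).$$
Since $|p(u)-p(x)|\le l\theta$, it follows that
$$\exp\{a\theta(|\hat p_r(x)-p(x)|-l\theta)\}\le W(u).$$
Integrate over $u\in B(x,1/n)$ and take the supremum over $x$. For every input satisfying (1), we obtain
$$vn^{-q}\exp\{a\theta(\|\hat p_r-p\|_\infty-l\theta)\}\le\int_QW(u)\,du. \tag{3}$$

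*The mean of $W$.* The count $N_\pm(u)$ is binomial with mean $\nu=a(1\pm2\theta)^q\bar p$, where $\bar p$ is the average of $p$ over $B(u,(1\pm2\theta)r)$. We have $\bar p\le l$ and $|\bar p-p(u)|\le2l\theta$. As $2\theta<1$, the binomial theorem gives $|(1\pm2\theta)^q-1|\le2\theta(2^q-1)$. Hence
$$\nu\le2^qla,\qquad|\nu-ap(u)|\le2^{q+1}la\theta .$$
A binomial variable $N$ with mean $\nu$ satisfies $\mathbb Ee^{zN}\le e^{\nu(e^z-1)}\le e^{\nu z+\nu z^2}$ for $|z|\le1$. Taking $z=\pm\theta$ gives
$$\mathbb EW(u)\le2\exp(3\cdot2^qla\theta^2).$$

*Markov's inequality.* By Tonelli's theorem and Markov's inequality, with probability at least $1-1/n$,
$$\int_QW(u)\,du\le2\cdot5^q\,n\exp(3\cdot2^qla\theta^2).$$
Insert this in (3) and take logarithms:
$$\|\hat p_r-p\|_\infty\le(1+3\cdot2^q)\,l\theta+\frac{\log(2\cdot5^qn^{q+1}/v)}{a\theta}.$$
Since $n\ge2$, the logarithm is at most $c_0\log n$ for some $c_0$ depending only on $q$. Since $\log n\le a\theta^2/v$, the last term is at most $c_0\theta/v$. ∎

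**Corollary 5.2.1.** Let $E$ be the intersection of the events of Theorem 5.2.1 for $r=\delta$ and $r=\rho$. On $E$, the Lipschitz property and $\rho\le\theta$ give
$$|\hat p_\delta(\hat x_i)-p(x)|\le c\theta+l\rho\le\varepsilon\qquad\text{whenever }x\in B(\hat x_i,\rho). \tag{4}$$
If $x\in\hat L(\lambda)$, then (4) applies with a core index $i$, so $p(x)\ge\lambda-\varepsilon$.

If $p(x)\ge\lambda+\varepsilon$, then $\hat p_\rho(x)>0$, so $x\in B(\hat x_i,\rho)$ for some $i$. By (4), this $i$ is core at level $\lambda$, and so $x\in\hat L(\lambda)$. ∎

**Theorem 5.2.2.** *Part 1.* The set $L(\lambda-2\varepsilon)$ is disconnected, so it is not $\mathbb R^q$, and $\lambda>2\varepsilon$. Corollary 5.2.1 at level $\lambda-\varepsilon$ gives
$$L(\lambda)\subset\hat L(\lambda-\varepsilon)\subset L(\lambda-2\varepsilon).$$
By the first inclusion, $K$ and $K'$ lie in components $G$ and $G'$ of $\hat L(\lambda-\varepsilon)$. By the second, $G\ne G'$. These are the required clusters of $\hat T$.

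For $\mathcal T$, let $x_i\in A$. Since $\eta\le\theta\delta/2\le\rho$, the ball $B(\hat x_i,\rho)$ contains $x_i$. By (4), $i$ is core at level $\lambda-\varepsilon$. Its ball meets $G$ and therefore lies in $G$. So all indices with $x_i\in A$ belong to the DBSCAN cluster corresponding to $G$, and likewise for $A'$ and $G'$.

Each tree has finitely many distinct levels, and these are nested. Hence $A_n$ and $A_n'$ exist and lie inside the two disjoint clusters just found.

*Part 2.* Take $0<\lambda_1<\lambda_2<\cdots$ with $\lambda_j\to\lambda$, and let $K_j$ be the component of $L(\lambda_j)$ containing $K$. The sets $K_j$ are compact, connected and decreasing. Their intersection is connected: otherwise two disjoint open sets, each meeting it, would cover it, and by compactness they would cover and disconnect some $K_j$.

The intersection contains $K$ and lies in $L(\lambda)$, so it equals $K$. Thus some $K_j$ does not contain $K'$, which means that $K$ and $K'$ lie in different components of $L(\lambda_j)$. For all large $n$ we have $\theta<1/2$ and $\lambda-2\varepsilon\ge\lambda_j$, and part 1 applies. ∎

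This completes the proof of the main theorem.

**Remark 5.2.1.** Suppose that $\lambda-2\varepsilon>\underline\lambda$ and that one component of $L(\lambda-2\varepsilon)$ contains both $K$ and $K'$. It lies in a component of the open set $\{p>\underline\lambda\}$, and such a component is path-connected. Some path from $A$ to $A'$ then has $\min p>\underline\lambda$, a contradiction.

For the second claim, $\|\hat p_\delta-p\|_\infty\le\varepsilon$ on $E$, so $\{\hat p_\delta\ge\lambda\}$ satisfies the inclusions of Corollary 5.2.1. These sets are nested and finite in number, so the argument for $\hat T$ applies unchanged. ∎

**Theorem 5.3.1.** Fix a series $i$, a coordinate and an evaluation time $t$. Write $w_j$ for the normalised weights and $\xi_j$ for the errors in this coordinate. Outside $J$, the weighted average of the true values is within $l_f\gamma$ of the true value at $t$.

The half of the window nearest to $t$ contains at least $\lfloor m_i\gamma_i/2\rfloor\ge m\gamma/4$ sampling times. Each has unnormalised weight at least $3/4$, and no unnormalised weight exceeds $1$. Thus $\sum_jw_j^2\le\max_jw_j\le6/(m\gamma)$. The inequality of Hoeffding (1963), for independent centred variables bounded by $\mathcal E$, gives
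$$\mathbb P\Big(\Big|\sum_jw_j\xi_j\Big|>y\Big)\le2\exp\left(-\frac{y^2}{2\mathcal E^2\sum_jw_j^2}\right)\le2\exp\left(-\frac{m\gamma y^2}{12\mathcal E^2}\right).$$
For $y=\mathcal E\sqrt{12\log(2qn^2)/(m\gamma)}$, the right side equals $1/(qn^2)$. Sum over the $qn$ entries of $\hat x_1,\dots,\hat x_n$. With probability at least $1-1/n-\mathbb P(J)$, every entry has error at most $l_f\gamma+y$, which gives (1).

The events of Section 5.2 depend only on $x_1,\dots,x_n$ and cover every input satisfying (1). Intersecting them with this event proves the last assertion. ∎

# References

Balakrishnan, S., Narayanan, S., Rinaldo, A., Singh, A., Wasserman, L. (2013) Cluster trees on manifolds. *Advances in Neural Information Processing Systems.* 26. arXiv:1307.6515.

Catoni, O. (2007) *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning.* IMS Lecture Notes–Monograph Series 56.

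Chaudhuri, K., Dasgupta, S., Kpotufe, S., von Luxburg, U. (2014) Consistent procedures for cluster tree estimation and pruning. *IEEE Transactions on Information Theory.* 60 (12), 7900–7912.

Dasgupta, S., Hsu, D., Verma, N. (2006) A concentration theorem for projections. *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence.* arXiv:1206.6813.

Ester, M., Kriegel, H.-P., Sander, J., Xu, X. (1996) A density-based algorithm for discovering clusters in large spatial databases with noise. *Proceedings of KDD-96.* 226–231.

Giné, E. & Guillou, A. (2002) Rates of strong uniform consistency for multivariate kernel density estimators. *Annales de l'I.H.P. Probabilités et statistiques.* 38 (6), 907–921.

Hartigan, J. A. (1981) Consistency of single linkage for high-density clusters. *Journal of the American Statistical Association.* 76, 388–394.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association.* 58, 13–30.

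Kim, J., Shin, J., Rinaldo, A., Wasserman, L. (2019) Uniform convergence rate of the kernel density estimator adaptive to intrinsic volume dimension. *Proceedings of the 36th International Conference on Machine Learning.* arXiv:1810.05935.

Robbins, H. (1970) Statistical methods related to the law of the iterated logarithm. *The Annals of Mathematical Statistics.* 41 (5), 1397–1409.

Sriperumbudur, B. & Steinwart, I. (2012) Consistency and rates for clustering with DBSCAN. *Proceedings of Machine Learning Research.* 22, 1090–1098.

Talagrand, M. (1996) New concentration inequalities in product spaces. *Inventiones mathematicae.* 126 (3), 505–563.

Waltz, N. (2024) Time series clustering using DBSCAN. arXiv:2403.14798.

Wang, D., Lu, X., Rinaldo, A. (2019) DBSCAN: Optimal rates for density-based cluster estimation. *Journal of Machine Learning Research.* 20, 1–50. arXiv:1706.03113.
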